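# Learning-based Flocking Control without Rigidity Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known error bound for distance-based flocking with Gaussian process (GP) compensation requires an infinitesimally and minimally rigid target. This paper removes that requirement without changing the control law. We consider double-integrator agents on any connected undirected graph, with any realizable positive distances and unknown dynamics of bounded kernel norm. Suppose that the GP error bound stays below a small $\Delta$ and that the agents start in an explicit energy neighborhood of the target. Then, with high probability, the distance error is ultimately $O(\Delta^\alpha)$ and the velocity disagreement is $O(\Delta^{\min\{1,3\alpha/2\}})$, where $\alpha\in(1/2,1]$ is determined by the target. The first exponent is optimal for every target. The second is optimal when $\alpha\ge2/3$, and along a family with $\alpha\to1/2$. For initial energy at most $\Delta$, the exponents $1/2$ and $3/4$ hold with constants depending only on the graph and a bound on the distances. Neither can be raised for all graphs.

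## I. Introduction

A flock stays together, aligns its velocities and keeps its members apart [1]. Distance-based controllers produce this behavior by adding velocity consensus to the gradient of a potential of the inter-agent distances [2]. For known double-integrator dynamics, gradient laws of this type are locally exponentially stable at infinitesimally rigid targets [2], [3].

For partially unknown dynamics, Gamonal, Beckers, Pappas and Colombo [4] subtract a GP prediction from the flocking law. Their main theorem states a local ultimate bound that is linear in the GP error bound $\Delta$. It assumes an infinitesimally and minimally rigid target and finitely many model updates. Event-triggered GP methods reduce the model error in tracking problems [5], [6]. Funnel control enforces prescribed distance errors under unknown dynamics by a different, high-gain feedback, on trees or on minimally and infinitesimally rigid frameworks [7]. These results do not cover such simple targets as three mutually linked agents in a line, or four flying in a common plane.

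We analyze the controller of [4] for every connected graph and every realizable set of positive distances, allowing infinitely many adaptive model updates. The unknown dynamics have bounded reproducing kernel Hilbert space (RKHS) norm, and $\Delta$ bounds the GP uncertainty along the trajectory. The upper bounds below hold with high probability.

- For small $\Delta$ and initial states in an explicit neighborhood of the target, Theorem 1 gives ultimate bounds $O(\Delta^\alpha)$ for distances and $O(\Delta^{\min\{1,3\alpha/2\}})$ for velocities. A rigid target of rigidity order $\nu$, in the sense of [8], has $\alpha=\nu/(2\nu-1)$. The targets of [4] have $\alpha=1$.
- Theorem 2 gives bounds $O(\Delta^{1/2})$ and $O(\Delta^{3/4})$ for initial energy at most $\Delta\le1$, uniformly over targets of bounded size on a given graph. It also gives cohesion and $O(\Delta^{1/2})$ alignment from every initial state.
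- Theorem 3 gives matching lower bounds: for distances at every target, and for velocities when $\alpha\ge2/3$ and along a family with $\alpha\to1/2$. In particular, it identifies exactly the targets that admit a linear bound.

We also show that the constant $\sqrt2$ stated in [4] must be replaced by one that depends on the target.

The distance estimate in Theorem 1 combines familiar tools: Chetaev's modified energy [3] and the Łojasiewicz inequality, as in the study of unforced damped systems [9]. Persistent errors in first-order gradient flows are treated in [10], [11], and the use of near-critical values in Theorem 2 is close in spirit to [11]. Sharp velocity bounds for linear damped equations are given in [12]. The main new ingredients here are a velocity estimate for the nonconvex formation potential (Lemma 4) and a buckling construction that attains it.

Section II introduces the exponent of a target, and Section III describes the learning model. The upper bounds are proved in Section IV. Lower bounds and examples follow in Section V.

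**Notation:** $\|\cdot\|$ is the Euclidean or induced norm. The positive constants $c,C$ may change from line to line and never depend on $\Delta$ or on time. We write $f\asymp g$ if $cg\le f\le Cg$.

## II. Agents in a network and their target shapes

Consider $n\ge2$ agents with positions $q_i\in\mathbb R^d$, $d\in\{2,3\}$, on a fixed undirected graph $\mathbb G=(\mathcal N,\mathcal E)$ with Laplacian $L$. For an edge $k=(i,j)$, put $z_k=q_i-q_j$ and $e_k=\|z_k\|^2-d_k^2$.

**Assumption 1.** $\mathbb G$ is connected, and the distances $d_k>0$ are the edge lengths of some configuration $q^*$, called the target.

Let $\Pi$ be the orthogonal projection onto $X=\{q:\sum_iq_i=0\}$. On $X$, the eigenvalues of $\mathcal L=L\otimes I_d$ lie in $[\lambda_2,\lambda_n]$, where $\lambda_2>0$. The rigidity matrix $R(q)=\frac12\partial e/\partial q$ is linear in $q$. The potential
$$V=\tfrac14\|e\|^2,\qquad \nabla V=R^\top e\in X,$$
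is invariant under translations and rotations. It is coercive on $X$, because
$$\lambda_2\|\xi\|^2\le\xi^\top\mathcal L\xi=\sum_k(e_k+d_k^2),\qquad\xi\in X.\tag{1}$$

We use the following facts from [13]. A polynomial has finitely many critical values. A semialgebraic set has finitely many connected components, each path connected. Every point of its closure is the endpoint of an analytic arc in the set (curve selection). A positive semialgebraic function of $r>0$ is asymptotic to a multiple of a rational power of $r$ as $r\to0$.

Let $Z$ be the component of $\{\xi\in X:e=0\}$ containing $\xi^*=\Pi q^*$. Let $h_*$ be the least positive critical value of $V$. It exists because $\xi=0$ is critical and $V(0)>0$. For $0<h<h_*$, let $K_h$ be the component of $\{\xi\in X:V\le h\}$ containing $Z$. The largest distance error that a force of size $r$ can hold in equilibrium is
$$\varphi(r)=\max\{\|e(\xi)\|:\xi\in K_h,\ \|\nabla V(\xi)\|\le r\}.\tag{2}$$

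The target is *rigid* if all nearby configurations with $e=0$ are congruent to it. In that case $Z$ is the rotation orbit of $\xi^*$. The *rigidity order* [8] is then the least $\nu$ such that $\|e(\xi)\|\ge c\operatorname{dist}(\xi,Z)^\nu$ near $Z$.

**Lemma 1.** *Under Assumption 1 there is a rational $\alpha\in(1/2,1]$, independent of $h$, such that $\varphi(r)\asymp r^\alpha$ as $r\to0$. In particular,*
$$\|e\|\le C\|\nabla V\|^\alpha\quad\text{on }K_h.\tag{3}$$

*(I) If the target is rigid of order $\nu$, then $\alpha=\nu/(2\nu-1)$.*

*(II) $\alpha=1$ if and only if $Z$ is a $C^1$ manifold with tangent space $X\cap\ker R(\xi)$ at every $\xi\in Z$. This includes all infinitesimally rigid targets and all targets for which $R$ has full row rank on $Z$, such as trees.*

Part (I) is a version of Gwoździewicz's relation for isolated zeros [14].

*Proof:* The critical points of $V$ in $K_h$ have $V=0$, and they all lie in $Z$. Otherwise a path in $K_h$ would join $Z$ to another component of the zero set. The mountain pass theorem for the coercive function $V$ would then give a critical value in $(0,h]$.

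By compactness, the set in (2) shrinks to $Z$ as $r\to0$. Hence $\varphi(r)\to0$, and $\varphi(r)$ is independent of $h$ for small $r$. The function $\varphi$ is semialgebraic. It is positive because $V$ vanishes on no open set. Thus $\varphi(r)\asymp r^\alpha$ for a rational $\alpha>0$, which gives (3). The bound $\|\nabla V\|\le C\|e\|$ gives $\alpha\le1$. The Łojasiewicz inequality [15] gives $\|\nabla V\|\ge cV^\theta$ near the compact set $Z$ for some $\theta<1$, so $\alpha>1/2$.

(I) Suppose that $\|e\|\ge c\operatorname{dist}(\cdot,Z)^{\nu'}$ near $Z$. After suitable rotations, the maximizers in (2) tend to $\xi^*$ within the semialgebraic set
$$\{\xi:\ e\ne0,\ \|e\|\ge c\|\nabla V\|^\alpha,\ \operatorname{dist}(\xi,Z)=\|\xi-\xi^*\|\}.$$
Choose an analytic arc $\gamma(s)$ with $\gamma(0)=\xi^*$ that lies in this set for $s>0$. Comparing leading terms gives $V(\gamma)\le Cs(V\circ\gamma)'$ and $s\|\gamma'\|\le C\|\gamma-\xi^*\|$. Along the arc, therefore,
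$$\|e\|^2\le C\|\nabla V\|\operatorname{dist}(\gamma,Z)\le C\|e\|^{1/\alpha+1/\nu'}.$$
It follows that $1/\nu'\le2-1/\alpha$.

Conversely, the flow $\dot\xi=-\nabla V$ preserves $K_h$, and (3) gives $-\frac{d}{dt}V^{1-1/(2\alpha)}\ge c\|\dot\xi\|$. Each trajectory in $K_h$ thus has finite length and ends in $Z$, and $\operatorname{dist}(\xi,Z)\le C\|e\|^{2-1/\alpha}$. Hence $1/\nu=2-1/\alpha$.

(II) We have $\alpha=1$ exactly when $\|\nabla V\|^2\ge cV$ near $Z$. For a $C^2$ function near a minimizer, this inequality is equivalent to the minimizers forming a $C^1$ manifold tangent to the kernel of the Hessian [16]. On $Z$, the Hessian is $2R^\top R$. ∎

## III. Modeling the unknown dynamics with Gaussian Processes

The agents obey
$$\dot q_i=v_i,\qquad\dot v_i=u_i+f_i(p_i),\qquad p_i=(q_i,v_i).$$
Agent $i$ has a prior model $\hat f_i$ and learns $\rho_i=f_i-\hat f_i$ from noisy values of $\rho_i(p_i)$.

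**Assumption 2.** The kernel $k$ on $\mathbb R^{2d}$ is bounded and $C^2$. Every component of every $\rho_i$ has RKHS norm at most $B$, where $B>0$.

**Assumption 3.** Finitely many samples are taken in each bounded time interval. The decision to sample may depend on the whole past. Given the past, each noise component is centered and $\sigma$-sub-Gaussian, where $\sigma>0$.

Let $\mathbf K_i$ be the Gram matrix of the current inputs of agent $i$. Let $\mathbf k_i(p)$ be the vector of kernel values between $p$ and these inputs, and let the rows of $Y_i$ be the outputs. The GP mean and variance are
$$\mu_i(p)=Y_i^\top(\mathbf K_i+\sigma^2I)^{-1}\mathbf k_i(p),$$
$$\operatorname{var}_i(p)=k(p,p)-\mathbf k_i(p)^\top(\mathbf K_i+\sigma^2I)^{-1}\mathbf k_i(p).$$
For a confidence level $\epsilon\in(0,1)$, define
$$\beta_i=B+\sqrt{\log\det(I+\sigma^{-2}\mathbf K_i)+2\log\tfrac{nd}{1-\epsilon}},\qquad\bar\Delta(t)^2=d\sum_i\beta_i^2\operatorname{var}_i(p_i(t)).$$

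**Lemma 2.** *Under Assumptions 2 and 3,*
$$\mathrm P\{\|\rho(p(t))-\mu(p(t))\|\le\bar\Delta(t)\text{ for all }t\ge0\}\ge\epsilon.$$

*Proof:* Fix one component of one $\rho_i$. By [17, Theorem 3.11], with probability at least $1-(1-\epsilon)/(nd)$, its prediction error is at most $\beta_i\operatorname{var}_i(p)^{1/2}$ for all $p$ and all sample sizes. Take a union bound over the $nd$ components. ∎

**Remark 1.** If the norm bound is known only on a set $\Omega$, as in [4], the proofs below apply to trajectories that remain in $\Omega$.

## IV. Online learning for flocking without rigidity

We use the decentralized control law of [4],
$$u=-\mathcal Lv-R^\top e-\hat f(p)-\mu(p).\tag{4}$$
Let $\xi=\Pi q$, and let $\delta=\Pi v$ be the velocity disagreement. The closed loop satisfies
$$\dot\xi=\delta,\qquad\dot\delta=-\mathcal L\delta-\nabla V(\xi)+w,\qquad w=\Pi(\rho-\mu).\tag{5}$$
Whenever $\|w\|\le\Delta$, the energy $E=V+\frac12\|\delta\|^2$ obeys
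$$\dot E=-\delta^\top\mathcal L\delta+\delta^\top w\le-\frac{\lambda_2}2\|\delta\|^2+\frac{\Delta^2}{2\lambda_2}.\tag{6}$$
Between updates, $\rho$ and $\mu$ are bounded and $C^1$, so solutions exist for all time. Differential inequalities are understood almost everywhere. The next lemma is Chetaev's construction (compare [3], [9]) with a forcing term.

**Lemma 3.** *Let $d_k\le\ell$ for all $k$, and let $\varrho>0$ and $\theta\in(0,1)$. There is $\kappa>0$, depending only on $\mathbb G,d,\ell,\varrho,\theta$, with the following property. Whenever $\|\xi\|\le\varrho$ and $\|w\|\le\Delta$, the function $\Phi=E+\kappa\delta^\top\nabla V$ satisfies $|\Phi-E|\le\theta E$ and*
$$\dot\Phi\le-\frac{\lambda_2}2\|\delta\|^2-\frac\kappa2\|\nabla V\|^2+\Big(\frac1{\lambda_2}+\kappa\Big)\Delta^2.\tag{7}$$

*Proof:* Let $H$ bound both $\|\nabla^2V\|$ and $2\|R\|^2$ on the ball. Choose $\kappa$ with $\kappa\sqrt H\le\theta$ and $\kappa(H+\lambda_n^2)\le\lambda_2/4$. Since $\|\nabla V\|^2\le2HV$, we have $|\delta^\top\nabla V|\le\sqrt H\,E$, which proves the first claim. Next,
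$$\dot\Phi\le-(\lambda_2-\kappa H)\|\delta\|^2+\Delta\|\delta\|-\kappa\|\nabla V\|^2+\kappa\|\nabla V\|(\lambda_n\|\delta\|+\Delta).$$
Bound the second term by $\frac{\lambda_2}4\|\delta\|^2+\Delta^2/\lambda_2$, and the last by $\kappa(\frac12\|\nabla V\|^2+\lambda_n^2\|\delta\|^2+\Delta^2)$. This gives (7). ∎

An energy bound $E\le\eta^2$ directly gives only $\|\delta\|=O(\eta)$. If the bound persists for some time, it gives more.

**Lemma 4.** *Let $\eta,\Delta>0$ and $T=\min\{1/\eta,\eta^2/\Delta^2\}$. If a solution of (5) has $E\le\eta^2$ and $\|w\|\le\Delta$ on $[t-T,t]$, then*
$$\|\delta(t)\|\le C(\Delta+\eta^{3/2}),$$
*where $C$ depends only on $\mathbb G$ and $d$.*

*Proof:* We freeze the rigidity matrix at time $t$. Put $\zeta=(e/\sqrt2,\delta)\in\mathbb R^{|\mathcal E|}\times X$, so that $\|\zeta\|^2=2E$. Let $S(s)=\sqrt2R(\xi(s))$, restricted to $X$, and let $N(s)=S(s)-S(t)$. Since $\dot e=2R\delta$,
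$$\dot\zeta=A\zeta+\begin{bmatrix}N\delta\\w-N^\top e/\sqrt2\end{bmatrix},\qquad A=\begin{bmatrix}0&S(t)\\-S(t)^\top&-\mathcal L\end{bmatrix}.$$
Integrate (6) and use $T\Delta^2\le\eta^2$. Then use the linearity of $R$ and the Cauchy–Schwarz inequality. For $s\in[t-T,t]$, this gives
$$\int_{t-T}^t\|\delta\|^2\le C\eta^2,\qquad\|N(s)\|\le C\int_{t-T}^t\|\delta\|\le C\eta\sqrt T\le C\eta^{1/2}.\tag{8}$$

Let $F$ be the projection $\zeta\mapsto\delta$, let $\Gamma(\tau)=F\exp(A\tau)$, and let $M=|\mathcal E|+\dim X$. Along $\dot\zeta=A\zeta$ we have $\frac{d}{d\tau}\|\zeta\|^2\le-2\lambda_2\|F\zeta\|^2$. Integrating, and summing over an orthonormal basis of initial states, yields
$$\int_0^\infty\|\Gamma(\tau)\|^2d\tau\le\frac M{2\lambda_2}.\tag{9}$$
The same bound holds with $A^\top$ in place of $A$. We split the exponential into two halves, as in the classical bound of an impulse response by Hankel singular values [18]. By Cauchy–Schwarz,
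$$\int_0^\infty\|\Gamma(\tau)F^\top\|\,d\tau\le2\int_0^\infty\|F\exp(A\tau)\|\,\|F\exp(A^\top\tau)\|\,d\tau\le\frac M{\lambda_2}.\tag{10}$$
Neither (9) nor (10) depends on the singular values of $S(t)$.

By (9), some $\tau\in[0,T]$ has $\|\Gamma(\tau)\|\le CT^{-1/2}$. Variation of constants from time $t-\tau$ gives
$$\delta(t)=\Gamma(\tau)\zeta(t-\tau)+\int_0^\tau\Gamma(s)\begin{bmatrix}N\delta\\0\end{bmatrix}(t-s)\,ds+\int_0^\tau\Gamma(s)F^\top\Big(w-\frac{N^\top e}{\sqrt2}\Big)(t-s)\,ds.$$
The first term has norm at most $C\eta T^{-1/2}=C\max\{\eta^{3/2},\Delta\}$. The second has norm at most $C\eta^{3/2}$, by (8), (9) and Cauchy–Schwarz. The third has norm at most $C(\Delta+\eta^{3/2})$, by (8), (10) and $\|e\|\le2\eta$. ∎

For $0<h<h_*$, let $D_h=\{(\xi,\delta):\xi\in K_h,\ E\le h\}$. We can now state the main result.

**Theorem 1.** *Let Assumptions 1–3 hold, apply the control law (4), and fix $0<h<h_*$. There are $c,C,\Delta_0>0$, depending only on $\mathbb G$, $q^*$ and $h$, such that the following holds with probability at least $\epsilon$, simultaneously for all $t_0\ge0$ and $\Delta\in(0,\Delta_0]$.*

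*If $(\xi,\delta)(t_0)\in D_h$ and $\bar\Delta\le\Delta$ on $[t_0,\infty)$, then*
$$\|(e,\delta)(t_0+t)\|\le C\big(\psi(t)+\Delta^\alpha\big)\quad\text{for }t\ge0,\tag{11}$$
$$\|\delta(t_0+t)\|\le C\Delta^{\min\{1,3\alpha/2\}}\quad\text{for }t\ge T_\Delta.\tag{12}$$
*Here, with $E_0=E(t_0)$:*

- *if $\alpha=1$, then $\psi(t)=\sqrt{E_0}\exp(-ct)$ and $T_\Delta=C\log(1/\Delta)$;*
- *if $\alpha<1$, then $\psi(t)=\min\{\sqrt{E_0},\,t^{-\alpha/(2-2\alpha)}\}$ and $T_\Delta=C\Delta^{2\alpha-2}$.*

**Remark 2.** In the setting of [4], take $t_0$ to be the time of the last update and $\Delta$ the maximum of the GP error bound over $\Omega$. Then $\alpha=1$, and (11) gives exponential convergence to an ultimate bound linear in $\Delta$.

*Proof:* We work on the event of Lemma 2 and shift time so that $t_0=0$. The rest of the proof uses only $\|w\|\le\Delta$.

Choose $h'\in(h,h_*)$ and $\theta\in(0,1)$ with $(1+\theta)h<(1-\theta)h'$. Apply Lemma 3 on a ball containing $K_{h'}$. As long as $E\le h'$, continuity keeps $\xi$ in $K_{h'}$. By (3), $\alpha\le1$ and the boundedness of $\delta$, we then have $\|\delta\|^2+\|\nabla V\|^2\ge cE^{1/\alpha}$. Thus (7) gives
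$$\dot\Phi\le-c_1\Phi^{1/\alpha}+C_1\Delta^2.$$
Let $\dot y=-c_1y^{1/\alpha}$ with $y(0)=\Phi(0)$, and put $y_\infty=(C_1\Delta^2/c_1)^\alpha$. Since $(y+y_\infty)^{1/\alpha}\ge y^{1/\alpha}+y_\infty^{1/\alpha}$, the function $y+y_\infty$ is a supersolution. Hence $\Phi\le y+y_\infty$.

Choose $\Delta_0\le1/2$ so small that $(1+\theta)h+y_\infty<(1-\theta)h'$. Then $E$ never reaches $h'$, and the comparison holds for all time. Solving for $y$ gives $y\le C\psi^2$, which proves (11).

It follows that $E\le\eta^2$, with $\eta=C\Delta^\alpha$, after a time of the order stated for $T_\Delta$. The window in Lemma 4 has length at most $\eta^2/\Delta^2=C^2\Delta^{2\alpha-2}$. After this additional time, $\|\delta\|\le C(\Delta+\Delta^{3\alpha/2})$. This proves (12). ∎

The constants in Theorem 1 depend on the target. The next result is uniform over targets and includes a statement for arbitrary initial states.

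**Theorem 2.** *For every connected $\mathbb G$ and every $\ell>0$ there is $C=C(\mathbb G,d,\ell)$ with the following property. Let Assumptions 1–3 hold with all $d_k\le\ell$, and apply (4). With probability at least $\epsilon$, for all $t_0\ge0$ and $\Delta\in(0,1]$ such that $\bar\Delta\le\Delta$ on $[t_0,\infty)$:*

*(I) If $E(t_0)\le\Delta$, then $\|e(t)\|\le C\Delta^{1/2}$ for $t\ge t_0$, and $\|\delta(t)\|\le C\Delta^{3/4}$ for $t\ge t_0+\Delta^{-1/2}$.*

*(II) For any initial state,*
$$\limsup_{t\to\infty}\|\xi\|\le C,\qquad\limsup_{t\to\infty}(\|\delta\|+\|\nabla V\|)\le C\Delta^{1/2}.$$

*Proof:* On the event of Lemma 2 we have $\|w\|\le\Delta\le1$ after $t_0$. Set
$$\Psi=E+\tfrac{\lambda_2}4\big(\xi^\top\delta+\tfrac12\xi^\top\mathcal L\xi\big).$$
By (1), $\frac34E\le\Psi\le C(E+1)$. The bracket has derivative $\|\delta\|^2-\xi^\top\nabla V+\xi^\top w$, and $\xi^\top\nabla V=\|e\|^2+\sum_kd_k^2e_k$. Together with (1) and (6), this gives $\dot\Psi\le-c\Psi+C$. So there is a radius $\varrho=\varrho(\mathbb G,d,\ell)$ such that $\|\xi\|\le\varrho$ for all large $t$, and for all $t\ge t_0$ if $E(t_0)\le1$. Apply Lemma 3 with this $\varrho$ and $\theta=1/2$.

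We use Yomdin's quantitative Sard theorem [19, Ch. 1]. For a polynomial on a ball of radius $\varrho$, the values taken where the gradient has norm at most $r$ are covered by a bounded number of intervals of length $r\varrho$. The number depends only on the degree and the dimension.

By (7), $\dot\Phi\le0$ unless $\|\delta\|+\|\nabla V\|\le C\Delta$. In the latter case $|\Phi-V|\le C\Delta^2$. Since $V$ has degree four, there is a finite union $J$ of closed intervals, of total length at most $C\Delta$, such that $\dot\Phi\le0$ whenever $\Phi\notin J$. Thus $\Phi$ cannot cross upward any interval disjoint from $J$. Once the trajectory remains in the ball, we therefore have
$$\Phi(t)\le\Phi(s)+C\Delta\qquad\text{for all }t\ge s.\tag{13}$$

In case (I), (13) gives $E\le C\Delta$ after $t_0$, and we may take $C\ge1$. This proves the distance bound. Lemma 4 with $\eta=(C\Delta)^{1/2}$ proves the velocity bound.

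In case (II), (13) gives $\limsup\Phi-\liminf\Phi\le C\Delta$. Put $\Theta=(\delta,\nabla V)$. Integrating (7) yields $\int_t^{t+1}\|\Theta\|^2\le C\Delta$ for large $t$. Also $\|\dot\Theta\|\le C(\|\Theta\|+\Delta)$ by (5). Hence $\|\Theta(t)\|\le\int_t^{t+1}(\|\Theta\|+\|\dot\Theta\|)\le C\Delta^{1/2}$. ∎

**Remark 3.** The hypothesis $\bar\Delta\le\Delta$ can be enforced by a trigger of the kind used in [5], [6], provided measurements can be repeated instantaneously. Take the squared exponential kernel and $\Delta\le1/2$. Whenever $\beta_i\operatorname{var}_i(p_i)^{1/2}\ge\Delta/\sqrt{nd}$, agent $i$ samples at its current state until this quantity is at most half the threshold.

Suppose the agent has taken $m$ samples, all in a fixed compact set. Each had variance above $\Delta^2/(4nd\beta_i^2)$ just before it was taken, since $\beta_i$ is nondecreasing. The determinant identity and the information gain bound of [20] give
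$$m\log\Big(1+\frac{\Delta^2}{4nd\sigma^2\beta_i^2}\Big)\le\log\det(I+\sigma^{-2}\mathbf K_i)\le C\log^{2d+1}(m+1).$$
Hence $m=O(\Delta^{-2}\log^{4d+2}(1/\Delta))$. The event in the proof of Lemma 2 is indexed by sample size, so it is defined whether or not sampling times accumulate. On this event the model error is at most $\Delta$, and the state is bounded on bounded time intervals. The count then rules out accumulation.

## V. Worst-case results and examples

Constant model errors are enough to attain the exponents. Given $w\in X\setminus\{0\}$, take $\rho\equiv w$, the constant kernel $k\equiv\|w\|^2/B^2$ and no data. Assumptions 2 and 3 then hold, and $\bar\Delta$ is a fixed multiple of $\|w\|$. If the agents start at rest, their centroid does not move.

Fix $0<h<h_*$ and define the uniform ultimate bounds
$$U_e(\Delta)=\inf_{T\ge0}\sup\|e(t)\|,\qquad U_\delta(\Delta)=\inf_{T\ge0}\sup\|\delta(t)\|.$$
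The suprema run over $t\ge T$ and over all solutions of (5) that start in $D_h$ with a constant $w\in X$, $\|w\|\le\Delta$.

**Theorem 3.** *The following hold as $\Delta\to0$.*

*(I) For every target satisfying Assumption 1, $U_e(\Delta)\asymp\Delta^\alpha$ and $U_\delta(\Delta)\ge c\Delta$. In particular, $U_\delta(\Delta)\asymp\Delta$ if $\alpha\ge2/3$. Both bounds are $O(\Delta)$ if and only if the condition of Lemma 1(II) holds.*

*(II) For every $j\ge2$ there is a rigid planar target with $n=2j+7$ distinct points and $2n-3$ edges for which*
$$\alpha=\frac{2^j}{2^{j+1}-1},\qquad U_\delta(\Delta)\asymp\Delta^{3\alpha/2}.$$

*(III) Neither exponent in Theorem 2(I) can be replaced by a larger one valid for all graphs.*

The upper bounds follow from the proof of Theorem 1. For the lower bounds, put $W=V-w^\top\xi$. We use three observations about solutions that start in $D_h$ with small constant $w$.

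- **(a)** The quantity $W+\frac12\|\delta\|^2$ is nonincreasing.
- **(b)** Let $K\subset K_h$ be connected and contain critical points $\xi_0,\xi_1$ of $W$. At any time $T$, the positions of the solutions starting at rest in $K$ form a connected set containing $\xi_0$ and $\xi_1$.
- **(c)** We have $\|\nabla W(\xi(T))\|\le C\max_{[T,T+1]}\|\delta\|$. To see this, integrate $\dot\delta=-\mathcal L\delta-\nabla W$ over $[T,T+1]$ and use the boundedness of $\nabla^2V$ along the solutions.

*Proof of (I):* A maximizer $\xi$ in (2) with $r=\Delta$ is an equilibrium for $w=\nabla V(\xi)$. Hence $U_e(\Delta)\ge\varphi(\Delta)$.

For the velocities, fix an edge $k$ and a unit vector $b\in\mathbb R^d$. Put $r=\Delta/\sqrt2$ and define $w$ by $w^\top\xi=r\,b^\top z_k$. Minimize $V-r\|z_k\|$ and $V+r\|z_k\|$ over $K_h$. Both minimizers have $V=O(r)$, so they are interior points with $z_k\ne0$. Rotate the first so that $z_k$ points along $b$, and the second so that it points along $-b$. Both are then critical points of $W$.

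By (b) with $K=K_h$, for every $T$ some solution has $b^\top z_k(T)=0$. For large $T$ and small $\Delta$, (11) gives $\|z_k(T)\|\ge d_k/2$. At that time, let the skew matrix $\Lambda=(bz_k^\top-z_kb^\top)/\|z_k\|$ act on every agent. Rotation invariance gives $\nabla V^\top\Lambda\xi=0$, whereas $w^\top\Lambda\xi=r\|z_k\|$. Thus $\|\nabla W\|\ge cr$, and (c) gives $U_\delta\ge c\Delta$. ∎

**Remark 4.** The constant $\sqrt2$ in [4, Theorem 1] cannot be kept. For a nondegenerate triangle, $R(q^*)$ has full row rank, so $e$ takes every small value near the target. Choose $e$ along the left singular vector for the least singular value $s_{\min}$ of $R(q^*)$. With $w=R^\top e$, we obtain equilibria for which $\|e\|/\|w\|\to1/s_{\min}$. This ratio becomes unbounded as the triangle shrinks or flattens. For the constant kernel above and small $w$, the GP error bound of [4] is at most a target-independent multiple of $\|w\|$.

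Parts (II) and (III) are proved in Section V-C, which builds on the first example below.

### A. 3 Agents in 2d Space

Let $P,Y,Q$ be mutually adjacent, with desired distances $|PY|=|YQ|=1$ and $|PQ|=2$. Put $g=\|Q-P\|^2-4$. Let $a$ and $y$ be the displacements of $Y$ from the midpoint of $PQ$, along and normal to $PQ$. The three edge errors are
$$g,\qquad\omega\pm a\sqrt{4+g},\qquad\text{where }\omega=g/4+a^2+y^2.\tag{14}$$
Hence $\|e\|\asymp|g|+|a|+y^2$, so $\nu=2$. By Theorem 3(I), $U_e\asymp\Delta^{2/3}$ and $U_\delta\asymp\Delta$. The distance bound is no longer linear, but the alignment bound still is.

### B. 4 Agents in 3d Space

Take four distinct coplanar points on the complete graph, with $P_1,P_2,P_3$ not collinear. Let $e^0$ collect the errors of that triangle. Let $a\in\mathbb R^2$ and $y$ be the in-plane position and the height of the fourth agent relative to the triangle.

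The other errors are $\|a-P_l\|^2+y^2-d_l^2$. Their Jacobian with respect to $(a,y^2)$ has rows $(2(a-P_l)^\top,1)$ and is invertible. Hence $\|e\|\asymp\|e^0\|+\|a-a^*\|+y^2$, where $a^*$ is the target value of $a$. Again $\nu=2$, $U_e\asymp\Delta^{2/3}$ and $U_\delta\asymp\Delta$.

### C. $2j+7$ Agents in 2d Space

We use a chain of links, each of which squares a small displacement. Such chains are classical examples of high rigidity order; see [21] and [8]. Here the chain compresses the triple of Section V-A until it buckles.

*Proof of Theorem 3(II):*

**Step 1: the target.** Let $b_i=(1,0)$ for even $i$ and $b_i=(0,1)$ for odd $i$. Define
$$M_{-1}=(0,-3),\qquad M_{i+1}=M_i+3b_i\quad(-1\le i<j),\qquad G_i=M_i-3b_i\quad(0\le i\le j).$$
Write $Q=M_j$, and add the points
$$P=Q-2b_{j-1},\qquad Y=Q-b_{j-1},\qquad A_1=(0,-6),\qquad A_2=(3,-6).$$
These $2j+7$ points are distinct. There are $4j+11$ edges, in three groups:

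- a base, consisting of $A_1A_2$ and the edges from both $A_1$ and $A_2$ to each of $M_{-1},G_0,\dots,G_j,P$;
- a chain, consisting of $G_iM_i$ for $0\le i\le j$ and $M_iM_{i+1}$ for $0\le i<j$;
- the triple $PQ,PY,YQ$.

From now on the same letters denote the moving agents. Let $e^0$ collect the errors of the base and the chain, and put $x=\|M_0-M_{-1}\|-3$. Starting from $A_1A_2$, each further agent except $Y$ is located by its distances to two earlier agents that are not collinear with it. For $M_0$, these agents are $G_0$ and $M_{-1}$.

Therefore $(e^0,x,a,y)$, with $a,y$ as in Section V-A, are analytic coordinates for shapes near the target. Together with the angle of $A_1A_2$, they parametrize a neighborhood of its orbit in $X$. In particular, $g=g(e^0,x)$.

Suppose that $e^0=0$, and hold the base fixed. Write the displacement of $M_i$ as $x_ib_{i-1}+\tilde x_ib_i$. The chain constraints are
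$$(3+\tilde x_i)^2+x_i^2=9,\qquad(3+x_{i+1}-\tilde x_i)^2+(\tilde x_{i+1}-x_i)^2=9.$$
They give $\tilde x_i=-x_i^2/6+O(x_i^4)$ and $x_{i+1}=-x_i^2/3+O(x_i^4)$. Also $x=x_0+O(x_0^4)$ and $g=4x_j+O(x_j^2)$. With $\nu=2^j$, it follows that
$$g(0,x)=-c_0x^\nu(1+O(x)),\qquad|x|^\nu\le C(|g(e^0,x)|+\|e^0\|),\tag{15}$$
for some $c_0>0$. By (14),
$$4V=\|e^0\|^2+g^2+2\omega^2+2(4+g)a^2.$$
Thus $\|e\|\asymp\|e^0\|+|x|^\nu+|a|+y^2$. The target is rigid of order $\nu$, and Lemma 1 gives the stated $\alpha$. We record the derivatives
$$\partial_yV=2\omega y,\qquad\partial_aV=(4+g+2\omega)a,\qquad\nabla_{e^0}V=\frac{e^0}2+\Big(\frac g2+\frac\omega4+\frac{a^2}2\Big)\nabla_{e^0}g.\tag{16}$$
Each has norm at most $C\|\nabla V\|$.

**Step 2: the load.** Fix a unit vector $b$, put $r=\Delta/\sqrt2$, and define $w$ by $w^\top\xi=r\,b^\top(M_0-M_{-1})$. Then $W+3r\ge V-rx$. The two sides and their gradients agree when $M_0-M_{-1}$ points along $b$. Put $s=r^\alpha$. Then $rs^{1/\nu}=s^2$, and $r=o(s^{3/2})$ because $\nu>2$.

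Let $\mathcal U\subset K_h$ consist of all rotations of the shapes in a small closed coordinate ball. At $(e^0,x,a,y)=(0,\theta s^{1/\nu},0,0)$ we have $V-rx\le(C\theta^{2\nu}-\theta)s^2$. Fix $\theta>0$ so that this is at most $-\theta s^2/2$, and set
$$\Sigma=\{\xi\in\mathcal U:W+3r\le-\theta s^2/2\}.$$
On $\Sigma$ we have $0\le V\le rx-\theta s^2/2$. In particular $V=O(r)$, so the shape coordinates tend to zero uniformly as $r\to0$. For small $r$, the set $\Sigma$ thus lies in the interior of $\mathcal U$, and
$$x\ge\tfrac\theta2s^{1/\nu},\qquad V=o(r)\qquad\text{on }\Sigma.\tag{17}$$

**Step 3: compression.** Let $\chi=y^2+g/8$. We claim that, for small $r$,
$$\xi\in\Sigma,\quad\chi\le0,\quad\|\nabla V\|\le s^{3/2}\qquad\Longrightarrow\qquad g\le-cs,\quad\omega\le g/16.\tag{18}$$
Indeed, $\chi\le0$ gives $g\le0$ and $y^2\le|g|/8$. By (16), $|a|\le Cs^{3/2}$, and then $\|e^0\|\le C(|g|+s^{3/2})$. By (15) and (17), $cs\le C(|g|+s^{3/2})$, so $g\le-cs$. Finally, $\omega=g/8+\chi+a^2\le g/8+Cs^3\le g/16$.

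**Step 4: a straight and a buckled equilibrium.** Minimize $V-rx$ over the coordinate ball subject to $a=y=0$. Rotate the minimizer so that $M_0-M_{-1}$ points along $b$, and call the result $\xi_0$. By Step 2 it lies in $\Sigma$, so the minimizer is interior. By (16), $\partial_aV=\partial_yV=0$ there. Hence $\xi_0$ is a critical point of $W$.

We have $g\le0$ at $\xi_0$. Otherwise, since $g(0,x)<0$, scaling $e^0$ by some factor in $(0,1)$ would make $g=0$. This would lower $4V=\|e^0\|^2+\frac98g^2$ without changing $x$. Thus $\chi(\xi_0)\le0$.

Let $K$ be the component of $\Sigma$ containing $\xi_0$. It is one of the finitely many components of a sublevel set of the polynomial $W$. A minimizer $\xi_1$ of $W$ on $K$ is therefore a local minimizer in $X$. In particular, $\|\nabla V(\xi_1)\|=\Delta\le s^{3/2}$.

Suppose that $\chi(\xi_1)\le0$. Then $\omega<0$ by (18). Moving $Y$ alone does not change $w^\top\xi$, so $\partial_yV=2\omega y=0$ and $y=0$. But then $\partial_y^2V=2\omega<0$, which contradicts local minimality. Hence $\chi(\xi_1)>0$.

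**Step 5: fast motion at arbitrarily late times.** By (a), solutions starting at rest in $K$ remain in $K$. By (b), for every $T$ one of them has $\chi(\xi(T))=0$. At that point, either $\|\nabla V\|>s^{3/2}$, or (18) applies and
$$|\partial_yV|=2|\omega||y|\ge(|g|/8)^{3/2}\ge cs^{3/2}.$$
Since $\|w\|=o(s^{3/2})$, both cases give $\|\nabla W\|\ge cs^{3/2}$. By (c), $U_\delta(\Delta)\ge c\Delta^{3\alpha/2}$. ∎

*Proof of Theorem 3(III):* The equilibria used for $U_e$ have energy $O(\Delta^{2\alpha})=o(\Delta)$. The solutions in Step 5 have initial energy $o(\Delta)$ by (17). For small $\Delta$, both satisfy the hypothesis of Theorem 2(I). As $j\to\infty$, their exponents $\alpha$ and $3\alpha/2$ tend to $1/2$ and $3/4$. ∎

## VI. Conclusions

For unknown dynamics of bounded RKHS norm and a small GP error bound, the learning-based flocking law has a local ultimate bound at every target with positive edge lengths on a connected graph. The geometry of the target determines the exponent, and we have found it exactly for the distance error. The velocity exponent is exact when $\alpha\ge2/3$ and for a family of buckling frameworks. Its value for each individual target with $\alpha<2/3$ remains open. From arbitrary initial states we obtain cohesion and approximate alignment, but we claim neither convergence to the desired shape nor optimality of that global exponent.
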